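# Rank-based functional canonical correlation analysis with data-driven sieves

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust sieve estimators of the first canonical association between two random curves are often computed in a basis estimated from the same sample, whereas their consistency theory concerns fixed bases. We ask how much association an estimated basis can create when Spearman's or Kendall's coefficient is used. Each sieve may be any symmetric function of its own sample, of dimension $o(n)$. If the maximal correlation of the two processes is below one, the estimator is asymptotically bounded by the largest association between fixed transformations of the processes. The bound is sharp when all projections have continuous laws. For nondegenerate Gaussian processes with first canonical correlation below one, it equals the target, so every asymptotically dense sieve of this kind gives a consistent estimator. This fails for elliptical processes. Given a non-constant scale variable bounded away from zero and infinity, and dimensions growing to infinity however slowly, we construct a Gaussian scale mixture for which spherical principal directions give an inconsistent estimator. If the scale has a continuous law, the estimator can exceed $1-\varepsilon$ infinitely often while the target is below $\varepsilon$.

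*Key words:* Canonical correlation, Functional data, Maximal correlation, Sieves, Spherical principal components

*AMS Subject Classification:* MSC 62H20; MSC 62G35; MSC 62G20

## 1. Introduction

Canonical correlation analysis summarizes the dependence between two random curves through their most strongly associated projections. In infinite dimensions it requires regularization, since a sample typically admits perfectly correlated projections (Leurgans et al. [11]). One remedy is to restrict the directions to finite-dimensional spaces that grow with the sample size, as in He et al. [7]. Alvarez et al. [2] combined these sieves with the robust association measures of Alfons et al. [1], and Boente and Kudraszow [3] added roughness penalties.

The consistency theorems for sieves in [2, 3] are formulated for a given basis. They assume that the empirical association converges uniformly over the sieve. However, the simulations and the data analysis in [2] also use a basis computed from the sample, namely the spherical principal directions of Locantore et al. [12]. This looks harmless, because the basis for each process is built without looking at the other one. Yet the two samples are dependent, and two procedures run separately on them might single out the same accidental pattern.

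Related effects are known in other settings. Song et al. [17] examined how a preliminary principal component step affects Pearson canonical correlations in small samples. Moscovich and Rosset [13] showed that unsupervised preprocessing can bias cross-validation. We are not aware of an answer to the following question: *how much canonical association can be created by learning the two sieves separately from the sample?*

In this paper, we study this question for the Spearman and Kendall coefficients and obtain three results.

First, suppose that the maximal correlation of the processes is below one. Then sieves of dimension $o(n)$ that ignore the order of the observations achieve asymptotically no more than a pair of fixed nonlinear transformations. The sieves need not be stable or convergent. When the projections have continuous laws, one-dimensional sieves already come arbitrarily close to this bound.

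Second, for nondegenerate Gaussian processes with first canonical correlation below one, nothing is gained by transforming. The association estimator based on ordinary or spherical principal directions is then consistent whenever the dimensions tend to infinity and are $o(n)$. No condition on the decay or spacing of the covariance eigenvalues is needed.

Third, no growth condition on the dimensions justifies spherical principal directions throughout the elliptical models of [2]. The spatial median can make a nonlinear function of the common scale appear among the sample scores.

The first result uses the method developed by Raz [16] and Holenstein [9] for the parallel repetition of two-player games; see Rao [15] for concentration bounds in that setting. Our Lemma A.1 is a version of an argument of Dinur et al. [5] for games with a spectral gap. The additional step here is to combine this method with exchangeability, so as to control the whole empirical distribution of the scores. Joint laws obtainable from separately processed samples have been studied since Witsenhausen [19]. His inequality bounds expectations, whereas maximizing over a sieve requires exponentially small probabilities.

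The remaining sections are arranged as follows. Section 2 fixes the notation and Section 3 defines the estimators. Section 4 contains the general bound and the Gaussian case, and Section 5 deals with elliptical processes. Section 6 gives some final comments. All proofs are in the Appendix.

## 2. Notation and Preliminaries

Let $\mathcal H_1,\mathcal H_2$ be infinite-dimensional separable Hilbert spaces. Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a random element $(X,Y)$ of $\mathcal H_1\times\mathcal H_2$ with law $P$. We write $P_n[S,T]$ for the empirical law of two functions $S,T$ of the first $n$ observations. For signed measures, $\|\cdot\|$ is the total variation ($L^1$) norm. We put $s(x)=x/\|x\|$ and $s(0)=0$.

The *maximal correlation* $r=r(X,Y)$ is the supremum of the Pearson correlations between square integrable functions of $X$ and of $Y$.

### 2.1. Association measures

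Throughout, $\rho$ denotes either of the functionals
$$\rho_{K}(S,T)=E\,\mathrm{sgn}(S_1-S_2)\,\mathrm{sgn}(T_1-T_2),\qquad \rho_{SP}(S,T)=3E\,\mathrm{sgn}(S_1-S_2)\,\mathrm{sgn}(T_1-T_3),$$
where the $(S_i,T_i)$ are independent copies of $(S,T)$ and $\mathrm{sgn}(0)=0$. On a sample without ties these are the usual statistics, up to factors tending to one. We use three elementary properties.

**P1** Breaking the ties of either variable independently at random does not change $\rho$, so the marginals may be taken uniform. If $C$ is the resulting copula, then $\rho_{SP}=12\iint C(a,b)\,da\,db-3$ and $\rho_K=4\int C\,dC-1$.

**P2** $\rho$ is weakly continuous at laws with continuous marginals. Moreover, $|\rho(\nu)-\rho(\nu')|\le9\|\nu-\nu'\|$ for all laws $\nu,\nu'$.

**P3** If $\gamma$ is nondecreasing, then $|\rho(\gamma(S),T)-\rho(S,T)|\le3\Pr\{S_1\ne S_2,\ \gamma(S_1)=\gamma(S_2)\}$. The same holds in the second argument.

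At a bivariate normal law with correlation $\kappa$, the value of $\rho$ is $h(\kappa)=(2/\pi)\arcsin\kappa$ for $\rho_K$ and $h(\kappa)=(6/\pi)\arcsin(\kappa/2)$ for $\rho_{SP}$. The normalized coefficients of [2] are $h^{-1}(\rho)$, so our results transfer to them.

### 2.2. Linear and nonlinear canonical association

The first canonical association is
$$\rho_1=\sup_{u,v\ne0}\rho(\langle u,X\rangle,\langle v,Y\rangle).$$
A *pair of transformations* consists of Borel functions $F=F(X,\xi)$ and $G=G(Y,\xi')$. Here $\xi,\xi'$ are uniform on $[0,1]$, independent of each other and of $(X,Y)$. Taking the supremum over real-valued pairs, define
$$\rho^\sharp=\sup_{F,G}\rho(F,G)\ \ge\ \rho_1 .$$

## 3. The estimators

We call the sieves $\mathcal E_n\subset\mathcal H_1$ and $\mathcal F_n\subset\mathcal H_2$ *unsupervised* if $\mathcal E_n$ is spanned by $p_n$ symmetric Borel functions of $(X_1,\dots,X_n)$, and $\mathcal F_n$ by $q_n$ symmetric Borel functions of $(Y_1,\dots,Y_n)$. The sequences $p_n,q_n$ are deterministic and the sieves are assumed nonzero.

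Let $\rho_n(u,v)=\rho(P_n[\langle u,X\rangle,\langle v,Y\rangle])$. As in [2], set
$$\hat\rho_1=\max\{\rho_n(u,v):u\in\mathcal E_n,\ v\in\mathcal F_n,\ \|u\|=\|v\|=1\},$$
and let $(\hat\Phi_1,\hat\Psi_1)$ be any maximizer. One exists because $\rho_n$ takes finitely many values.

Two examples are of special interest. The *principal direction sieve* is spanned by the first $p_n$ eigenfunctions of the sample covariance operator. The *spherical principal direction sieve* uses instead the operator
$$\frac1n\sum_{i=1}^n s(X_i-\hat\mu)\otimes s(X_i-\hat\mu),\qquad \hat\mu=\operatorname*{argmin}_\theta\sum_{i=1}^n\|X_i-\theta\|.$$
In both cases only positive eigenvalues are used, ties are resolved by a rule depending only on the operator, and $\mathcal F_n$ is defined in the same way.

## 4. Consistency

### 4.1. A general bound

We consider the following assumptions on the law and on the sieves.

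**A1** $r(X,Y)<1$.

**A2** $\langle u,X\rangle$ and $\langle v,Y\rangle$ have continuous laws for all $u,v\neq0$.

**S1** The sieves are unsupervised and $p_n+q_n=o(n)$.

**S2** Almost surely, $\mathrm{dist}(u,\mathcal E_n)\to0$ and $\mathrm{dist}(v,\mathcal F_n)\to0$ for all $u,v$.

**Theorem 4.1.**

i) *Under A1 and S1, $\limsup\hat\rho_1\le\rho^\sharp$ a.s.*

ii) *Under A2 and S2, $\liminf\hat\rho_1\ge\rho_1$ a.s.*

iii) *Under A2, for each $\varepsilon>0$ there are unsupervised sieves with $p_n=q_n=1$ such that $\liminf\hat\rho_1\ge\rho^\sharp-\varepsilon$ a.s.*

*Consequently, under A1 and A2, $\hat\rho_1\to\rho_1$ a.s. for all sieves satisfying S1 and S2 if and only if $\rho^\sharp=\rho_1$.*

Part i) comes from a statement about labels. Given a finite set $\mathcal A$, a *labelling rule* is a Borel map $f:\mathcal H_1^n\to\mathcal A^n$ that commutes with permutations of the $n$ coordinates. Thus the label $f_i$ of $X_i$ may depend on the whole sample, but not on its order.

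Let $g$ be a labelling rule for the $Y_i$, also with labels in $\mathcal A$. Let $\varphi$ be a fixed Borel function on $\mathcal H_1$ with finitely many values. Write $\nu_n$ for the empirical law of the triples $(f_i,\varphi(X_i),g_i)$. Write $\mathcal D$ for the set of laws of $(F,\varphi(X),G)$, where $(F,G)$ ranges over the $\mathcal A$-valued pairs of transformations.

**Proposition 4.1.** *Assume A1. For each $\varepsilon>0$ there are $c>0$ and $n_0$, not depending on $f$ and $g$, such that*
$$\Pr\{\mathrm{dist}(\nu_n,\mathcal D)>\varepsilon\}\le e^{-cn}\qquad\text{for all } n\ge n_0 .$$

**Remark 4.1.** For fixed bases with $p_n+q_n=o(n)$, $\rho_n$ converges uniformly over the sieves under every law $P$. Indeed, as a function of one observation, each integrand in Section 2.1 is a combination of indicators of intersections of two half-spaces, so the Vapnik–Chervonenkis inequality applies. Any asymptotic excess over $\rho_1$ is therefore caused by estimating the bases.

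### 4.2. Gaussian processes

**G1** $(X,Y)$ is Gaussian, the covariance operators of $X$ and $Y$ are injective, and $\kappa_1=\sup_{u,v\ne0}\mathrm{Corr}(\langle u,X\rangle,\langle v,Y\rangle)<1$.

**G2** The supremum $\kappa_1$ is attained at $(\Phi_1,\Psi_1)$. The supremum $\kappa_2$ over projections uncorrelated with $\langle\Phi_1,X\rangle$ and $\langle\Psi_1,Y\rangle$, respectively, satisfies $\kappa_2<\kappa_1$.

Assumption G2 is the Gaussian form of condition C4 in [2].

**Theorem 4.2.** *Assume G1. Then $\rho^\sharp=\rho_1=h(\kappa_1)$. Both sieves of Section 3 satisfy S1 and S2 whenever $p_n,q_n\to\infty$ and $p_n+q_n=o(n)$. For any sieves satisfying S1 and S2, the following hold almost surely.*

i) *$\hat\rho_1\to\rho_1$.*

ii) *If G2 holds, the sample canonical variates are consistent, that is,*
$$\rho^2\big(P_n[\langle\hat\Phi_1,X\rangle,\langle\Phi_1,X\rangle]\big)\to1,\qquad \rho^2\big(P_n[\langle\hat\Psi_1,Y\rangle,\langle\Psi_1,Y\rangle]\big)\to1 .$$

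iii) *If G2 holds and the ordinary principal direction sieves are used, then ii) also holds with $P$ in place of $P_n$. Thus $(\hat\Phi_1,\hat\Psi_1)$ converges in association in the sense of [2].*

**Remark 4.2.** The order $o(n)$ cannot be relaxed. Take $X$ and $Y$ independent, with principal direction sieves, $p_n/n\to\alpha\in(0,1)$ and $q_n=1$. Consider the centered vector of $Y$-scores and its projection on the space of centered $X$-scores. Their joint law is invariant under rotations fixing $(1,\dots,1)$, and their cosine tends to $\sqrt\alpha$. Hence their association tends in probability to $h(\sqrt\alpha)>0=\rho_1$.

**Remark 4.3.** For nested sieves, $\hat\rho_1$ increases with the dimensions. So, for the sieves of Section 3, part i) remains true when the dimensions are selected from the data in any way between deterministic bounds that tend to infinity and are $o(n)$. This includes selection by cross-validation.

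## 5. Inconsistency for elliptical processes

Let $\{e_j\}$ and $\{e_j'\}$ be orthonormal bases of $\mathcal H_1$ and $\mathcal H_2$, and let $\lambda_j>0$ be summable. Consider the elliptical model
$$(X,Y)=R\,(Z,Z'),\qquad Z=\sum_j\lambda_j^{1/2}\zeta_je_j,\qquad Z'=\sum_j\lambda_j^{1/2}\zeta_j'e_j'. \tag{1}$$
The coefficients are jointly Gaussian and standard. They are independent except that $\mathrm{Corr}(\zeta_1,\zeta_1')=\kappa\in(0,1)$. The scale $R>0$ is independent of them.

Suppose two projections of $(Z,Z')$ have correlation $t$. Conditioning on the scales shows that the corresponding projections of $(X,Y)$ have
$$\rho_K=\frac2\pi\arcsin t,\qquad \rho_{SP}=\frac6\pi E\arcsin\frac{tR_1^2}{\{(R_1^2+R_2^2)(R_1^2+R_3^2)\}^{1/2}} .$$
Hence $0<\rho_1\le3\kappa$, the first canonical directions are $\pm(e_1,e_1')$, and conditions C2 to C4 of [2] hold. By Remark 4.1 and Theorem 4.1 ii), any fixed bases give a consistent $\hat\rho_1$ when $p_n,q_n\to\infty$ and $p_n+q_n=o(n)$.

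**Theorem 5.1.** *Let $R$ take values in a compact subset of $(0,\infty)$. Let $p_n,q_n\to\infty$ be arbitrary, and use the spherical principal direction sieves in model (1).*

i) *If $R$ is not a.s. constant, there are $(\lambda_j)$, $\kappa$ and a deterministic subsequence along which $\liminf\hat\rho_1>\rho_1$ a.s.*

ii) *If $R$ has a continuous law and $\varepsilon>0$, there are $(\lambda_j)$ and a deterministic subsequence along which, for every $\kappa$, $\liminf\hat\rho_1\ge1-\varepsilon$ a.s.*

**Remark 5.1.** The scale may be uniform on $[1,1.001]$, so no outliers are involved. The cause is the centering. The spatial median is an average of the observations with weights proportional to $1/\|X_i-\hat\mu\|$, so it contains a small part of the high-index coordinates of every observation. In our construction, one spherical principal direction essentially points from $\hat\mu$ to the nearest observation within those coordinates. Up to an affine change, the resulting scores are close to $R_i/\|Z_i\|$ for most $i$. The same happens for $Y$, and the ranks detect the common factor $R_i$.

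## 6. Concluding remarks

Under A1 and A2, the worst-case asymptotic effect of learning sieves of dimension $o(n)$ is exactly $\rho^\sharp-\rho_1$. This gap vanishes for Gaussian processes satisfying G1. For scale mixtures, a basis used in practice can produce an error close to one.

The counterexample uses long blocks of equal eigenvalues and concerns a subsequence of sample sizes. It leaves open consistency under regularity conditions on the spectrum. We have not proved Theorem 4.2 iii) for spherical principal directions, and association measures based on $M$-scatter matrices are not covered.

## Appendix

### A.1. Proof of Proposition 4.1

Toss an independent fair coin for each observation. Let $\Omega_i$ record the $i$-th coin, together with $X_i$ if it shows heads and $Y_i$ otherwise. These are the dependency-breaking variables of [9, 16]. Write $\Omega=(\Omega_i)_{i\le n}$ and $\Omega_{-j}=(\Omega_i)_{i\ne j}$. A subscript on a measure denotes the law of the indicated variable.

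**Lemma A.1.** *Assume A1. Let $B$ be an event determined by the sample and invariant under permutations of the indices in $J$. Let $\Pr(B)=e^{-K}$ and $Q=\Pr(\cdot\mid B)$. Then, for $j\in J$,*
$$\|Q_{(X_j,Y_j,\Omega_{-j})}-P\otimes Q_{\Omega_{-j}}\|\le4\Big\{\frac{K}{(1-r)|J|}\Big\}^{1/2}.$$

*Proof.* Let $\psi(x,y,\omega)$ be the density of the first measure with respect to the second. Let $\psi_1(x,\omega)$ and $\psi_2(y,\omega)$ be its conditional means under $P$ given $X=x$ and $Y=y$. All integrals below are with respect to $P\otimes Q_{\Omega_{-j}}$.

The relative entropy of $Q$ with respect to $\Pr$ is $K$. Under $\Pr$, the observations are independent given $\Omega$. By the chain rule and superadditivity of relative entropy,
$$K\ge\sum_{i\in J}E_Q\,D\big(Q_{X_i,Y_i\mid\Omega}\,\big\|\,{\Pr}_{X_i,Y_i\mid\Omega_i}\big)=\frac{|J|}2\int\Big(\psi\log\frac\psi{\psi_1}+\psi\log\frac\psi{\psi_2}\Big).$$
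The equality uses the symmetry of $B$ and the fact that the coins remain independent of the sample under $Q$. Relative entropy dominates squared Hellinger distance, so
$$\int(\sqrt\psi-\sqrt{\psi_1})^2+\int(\sqrt\psi-\sqrt{\psi_2})^2\le2K/|J|. \tag{2}$$

For a centered $T\in L^2(P)$, put $T_1=E(T\mid X)$, $T_2=E(T\mid Y)$ and $t=\|T_1\|_2^2+\|T_2\|_2^2$. Then $t=E\,T(T_1+T_2)\le\|T\|_2\{(1+r)t\}^{1/2}$. Therefore
$$\|T-T_1\|_2^2+\|T-T_2\|_2^2=2\|T\|_2^2-t\ge(1-r)\|T\|_2^2 .$$
Apply this to the centered version of $\sqrt{\psi(\cdot,\cdot,\omega)}$. Conditional means are best approximations, so (2) bounds the average over $\omega$ of $\mathrm{Var}_P\sqrt\psi$ by $2K/\{(1-r)|J|\}$.

Since $E_P\psi=1$, we have $E_P(\sqrt\psi-1)^2=2(1-E_P\sqrt\psi)\le2\mathrm{Var}_P\sqrt\psi$. The lemma now follows from $\int|\psi-1|\le2\{\int(\sqrt\psi-1)^2\}^{1/2}$. ∎

*Proof of Proposition 4.1.* Write $\ell_i=(f_i,\varphi(X_i),g_i)$, with values in a finite set $\Lambda$. The $\ell_i$ are exchangeable.

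Suppose the proposition fails for some $\varepsilon$. The measure $\nu_n$ has at most $(n+1)^{|\Lambda|}$ possible values. Hence, along a subsequence, there are rules and laws $\nu=\nu^{(n)}$ such that
$$\mathrm{dist}(\nu,\mathcal D)>\varepsilon,\qquad \Pr(\nu_n=\nu)=e^{-K},\qquad K=o(n).$$

*Step 1: conditioning on a few labels.* Put $k=\lceil\{n(K+1)\}^{1/2}\rceil$, $m=n-k$ and $\delta=\{(K+1)/k\}^{1/4}$. Then $k=o(n)$ and $\delta\to0$.

Given $\nu_n$, the string $\boldsymbol\ell=(\ell_{m+1},\dots,\ell_n)$ is a sample without replacement. By Hoeffding's inequality [8], its empirical law is farther than $\delta$ from $\nu_n$ with conditional probability at most
$$\eta=2|\Lambda|\exp(-2k\delta^2/|\Lambda|^2)=o(e^{-K}).$$
Let $\mathcal Z$ be the set of strings whose empirical law is within $\delta$ of $\nu$. For large $n$,
$$\Pr(\boldsymbol\ell\in\mathcal Z)\ge e^{-K}/2,\qquad \Pr(\boldsymbol\ell\in\mathcal Z,\ \|\nu_n-\nu\|>2\delta)\le\eta .$$
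Remove from $\mathcal Z$ the strings of probability less than $e^{-K}|\Lambda|^{-k}/4$. Those remaining have total probability at least $e^{-K}/4$. So one of them, $\mathbf z$, satisfies $\Pr(\|\nu_n-\nu\|>2\delta\mid\boldsymbol\ell=\mathbf z)\le4e^K\eta$.

Let $B=\{\boldsymbol\ell=\mathbf z\}$ and $Q=\Pr(\cdot\mid B)$. Then:

- $\Pr(B)=e^{-o(n)}$, and $B$ is invariant under permutations of $\{1,\dots,m\}$;
- $E_Q\|\nu_n-\nu\|\to0$;
- $B=B_1\cap B_2$, where $B_1$ depends only on the $X_i$ and $B_2$ only on the $Y_i$.

*Step 2: extracting a pair of transformations.* Let $W=\Omega_{-1}$. For each $i\geq2$, $W$ fixes one of $X_i,Y_i$. Hence, under $\Pr$ and given $(X_1,Y_1,W)$, the vectors $(X_i)_{i\ge2}$ and $(Y_i)_{i\ge2}$ are independent, with laws depending only on $W$.

Conditioning on $B_1\cap B_2$ preserves this independence. So under $Q$ and given $(X_1,Y_1,W)$, the labels $f_1$ and $g_1$ are independent, with laws
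$$\Pr(f_1\in\cdot\mid X_1,W,B_1)\qquad\text{and}\qquad\Pr(g_1\in\cdot\mid Y_1,W,B_2).$$
Define these kernels arbitrarily where the conditioning event has probability zero. For fixed $W$, applying them to $(X,Y)\sim P$ gives a law $\sigma_W\in\mathcal D$. By Lemma A.1,
$$E_Q\|Q(\ell_1\in\cdot\mid W)-\sigma_W\|\to0. \tag{3}$$

*Step 3: $W$ carries almost no information about $\ell_1$.* Fix an integer $L\ge2$ and $l\in\Lambda$. Put $W'=(\Omega_{L+1},\dots,\Omega_n)$ and
$$\theta=Q(\ell_1=l\mid W),\qquad\theta'=Q(\ell_1=l\mid W'),\qquad\beta=Q(\ell_1=l).$$
We claim that $E_Q|\theta-\theta'|\to0$. If $\beta\le1/n$, this expectation is at most $2/n$.

Otherwise let $Q'=Q(\cdot\mid\ell_1=l)$. Lemma A.1 applies to both $Q^*=Q$ and $Q^*=Q'$, with $J=\{2,\dots,m\}$ and a bound tending to zero. Let $\pi$ be the law of $\Omega_1$ under $\Pr$. For $2\le j\le L$, the $Q^*$-law of $(\Omega_j,\dots,\Omega_n)$ is then within $o(1)$ of $\pi\otimes Q^*_{(\Omega_{j+1},\dots,\Omega_n)}$. Thus $\|Q^*_W-\pi^{L-1}\otimes Q^*_{W'}\|\to0$. Up to errors of norm $o(1)$,
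$$\theta\,Q_W=\beta\,Q'_W\approx\beta\,\pi^{L-1}\otimes Q'_{W'}=\theta'\,(\pi^{L-1}\otimes Q_{W'})\approx\theta'\,Q_W,$$
which proves the claim.

By symmetry, $\theta'$ is the conditional mean, given $W'$, of the frequency of $l$ among $\ell_1,\dots,\ell_L$. Under $Q$, these labels are a sample without replacement from $\ell_1,\dots,\ell_m$, whose empirical law is within $2k/n$ of $\nu_n$. Hence $E_Q|\theta'-\nu(l)|\le L^{-1/2}+o(1)$.

Summing over $l$ and using (3), we get $E_Q\|\sigma_W-\nu\|\le|\Lambda|L^{-1/2}+o(1)$. For large $L$ this contradicts $\mathrm{dist}(\nu,\mathcal D)>\varepsilon$. ∎

### A.2. Proof of Theorem 4.1

i) Fix an integer $M$. For $u\in\mathcal E_n$ and $1\le a\le M$, let $c_a$ be the $\lceil an/M\rceil$-th smallest of the scores $\langle u,X_i\rangle$. Define
$$f_i^u=\sum_{a=1}^M\mathrm{sgn}(\langle u,X_i\rangle-c_a)\in\{-M,\dots,M\},$$
and define $g_i^v$ likewise. Two distinct scores share a label only if they lie in the same open interval determined by the $c_a$. Each such interval contains at most $n/M$ scores. By P3, replacing both scores by their labels changes $\rho_n(u,v)$ by at most $6/M$.

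The vector $f^u$ is determined by $2M$ subsets of the sample cut out by half-spaces in dimension $p_n$. By Sauer's lemma [18], it has at most
$$N_n=\{en/(p_n+1)\}^{2M(p_n+1)}=e^{o(n)}$$
possible values as $u$ ranges over $\mathcal E_n$.

We now turn these values into labelling rules. Sort the sample according to a fixed Borel total order on $\mathcal H_1$. List the possible vectors lexicographically with respect to the sorted sample, and repeat the last one to reach length $\lfloor N_n\rfloor$. The space $\mathcal E_n$ is symmetric in the sample, and equal observations receive equal labels. So each position in the list defines a map that commutes with permutations. This map is Borel, because attainability of a given vector is a semialgebraic condition on the scores of the spanning elements.

Do the same for $\mathcal F_n$, and let $\nu_n^{u,v}$ be the empirical law of $(f_i^u,\varphi(X_i),g_i^v)$. Proposition 4.1, a union bound over $e^{o(n)}$ pairs of rules, and the Borel–Cantelli lemma give, for each fixed $M$ and $\varphi$,
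$$\sup_{u\in\mathcal E_n,\,v\in\mathcal F_n}\mathrm{dist}(\nu_n^{u,v},\mathcal D)\to0\quad\text{a.s.} \tag{4}$$
Taking $\varphi$ constant and using P2, we obtain $\limsup\hat\rho_1\le\rho^\sharp+6/M$. Let $M\to\infty$.

ii) Fix $u,v\ne0$, and let $u_n,v_n$ be their projections on the sieves. By S2 and the law of large numbers, $n^{-1}\sum_i\min(1,\|u_n-u\|\|X_i\|)\to0$ a.s., and likewise for $v$. So $P_n[\langle u_n,X\rangle,\langle v_n,Y\rangle]$ converges weakly to the law of $(\langle u,X\rangle,\langle v,Y\rangle)$. Apply P2, and let $(u,v)$ run through a maximizing sequence.

iii) By P1 and P3, there are transformations with values in some $\{1,\dots,M\}$ and $\rho(F,G)>\rho^\sharp-\varepsilon$. We first remove their randomization. We may write $F=\min\{a:\xi\le\alpha_a(X)\}$, where $\alpha_a(X)=\Pr(F\le a\mid X)$.

By A2, some function $T(X)$ is uniform on $[0,1]$. Let $\xi_k$ be the fractional part of $kT(X)$. By the Riemann–Lebesgue lemma, $\Pr(B\cap\{\xi_k\le t\})\to t\Pr(B)$ for every event $B$ and $t\in[0,1]$. Approximating $\alpha_a$ uniformly by simple functions gives
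$$\Pr\{\xi_k\le\alpha_a(X),\ G=b\}\to\Pr(F\le a,\ G=b).$$
So we may replace $\xi$ by some $\xi_k$ and keep $\rho(F,G)>\rho^\sharp-\varepsilon$. Treating $G$ in the same way, we may assume $F=F(X)$ and $G=G(Y)$.

By A2, the $X_i$ are a.s. linearly independent. The minimum norm solution of $\langle u,X_i\rangle=F(X_i)$, $i\le n$, is a nonzero symmetric function of the sample. Let it span $\mathcal E_n$, and define $\mathcal F_n$ likewise. Then $\liminf\hat\rho_1\ge\rho(F,G)$ a.s.

The final assertion follows from i) to iii), since the sieves in iii) can be enlarged by $\lfloor\sqrt n\rfloor$ elements of fixed bases to satisfy S1 and S2. ∎

### A.3. Proof of Theorem 4.2

We need a standard fact on the spatial median, and include a short proof.

**Lemma A.2.** *Let $X$ be symmetric about $0$, with no atom at $0$, and not concentrated on a line. Then $\hat\mu\to0$ a.s. and $\|\hat\mu\|=O_P(n^{-1/2})$.*

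*Proof.* For $x\ne0$ and $\|\theta\|\le1$,
$$\|x-\theta\|-\|x\|+\langle\theta,s(x)\rangle\ge\frac{\|\theta\|^2-\langle\theta,s(x)\rangle^2}{2(\|x\|+1)} .$$
The operator $E\{s(X)\otimes s(X)/(\|X\|+1)\}$ has rank at least two, so its norm is smaller than its trace. Let $\bar s_n=n^{-1}\sum_i s(X_i)$. By the law of large numbers, there is $c>0$ such that, a.s. for large $n$,
$$n^{-1}\sum_i(\|X_i-\theta\|-\|X_i\|)\ge c\|\theta\|^2-\|\theta\|\|\bar s_n\|\qquad\text{for all }\|\theta\|\le1 .$$
Since $\bar s_n\to0$ a.s., convexity gives $\|\hat\mu\|\le\|\bar s_n\|/c$ eventually. Finally, $E\|\bar s_n\|^2=1/n$. ∎

*The two sieves.* Both are unsupervised. In each case the sample operator $\hat\Gamma$ converges a.s. in norm to a compact injective self-adjoint operator $\Gamma$. For spherical directions this follows from Lemma A.2, applied to $X-EX$, and the bound $\|s(x-\theta)-s(x)\|\le2\min(1,\|\theta\|/\|x\|)$.

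Let $\Pi_n$ project on $\mathcal E_n$. Then $\|(I-\Pi_n)\hat\Gamma\|$ is the $(p_n+1)$-th eigenvalue of $\hat\Gamma$, which tends to zero. Hence $(I-\Pi_n)\Gamma\to0$. Since $\Gamma$ has dense range, S2 holds.

*The value of $\rho^\sharp$, and part i).* We use two classical results.

- For jointly Gaussian families, the maximal correlation equals the supremum of the linear correlations [10]. So G1 implies A1, and it clearly implies A2.
- Let $N,N'$ be jointly Gaussian standard vectors in $\mathbb R^m$ with cross-covariance $\kappa I$, $0\le\kappa<1$. Let $C_\kappa$ be the normal copula. Borell's inequality [4, 14] states that $E\,\alpha(N)\beta(N')\le C_\kappa(E\alpha(N),E\beta(N'))$ for Borel indicator functions $\alpha,\beta$.

Borell's inequality extends to $[0,1]$-valued functions by adding one Gaussian coordinate to randomize each function. It then extends to any cross-covariance matrix of norm at most $\kappa$. Indeed, in that case the second vector can be represented as a contraction of $N'$ plus independent noise, and we average $\beta$ over the noise.

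Apply this to the first $m$ standardized Karhunen–Loève coordinates of $X$ and $Y$, and let $m\to\infty$ using martingale convergence. It follows that the copula $C$ of any pair of transformations with uniform marginals satisfies $C\le C_{\kappa_1}$. Moreover, $\int C\,dC\le\int C_{\kappa_1}dC=\int C\,dC_{\kappa_1}$. By P1,
$$h(\kappa_1)-\rho(F,G)\ \ge\ \begin{cases}12\iint(C_{\kappa_1}-C)\,da\,db,&\rho=\rho_{SP},\\[2pt] 4\int(C_{\kappa_1}-C)\,dC_{\kappa_1},&\rho=\rho_K.\end{cases} \tag{5}$$
Both integrands are nonnegative, so $\rho^\sharp=h(\kappa_1)=\rho_1$. Part i) follows from Theorem 4.1.

*Part ii).* Let $U,V$ be the standardized versions of $\langle\Phi_1,X\rangle$ and $\langle\Psi_1,Y\rangle$. We first show that, for any sequence of pairs of transformations,
$$\rho(F_k,G_k)\to\rho_1\quad\text{implies}\quad|\rho(F_k,U)|\to1. \tag{6}$$
By P1 we may take $F_k,G_k$ standard normal. Copulas are Lipschitz and $C_{\kappa_1}$ has a positive density, so (5) forces the copulas to converge to $C_{\kappa_1}$. By uniform integrability, $EF_kG_k\to\kappa_1$.

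Maximality of $\kappa_1$ gives $E(U\mid Y)=\kappa_1V$ and $E(V\mid X)=\kappa_1U$. Hence $(U,V)$ is independent of the residual pair $(X-E(X\mid U),\,Y-E(Y\mid V))$, whose maximal correlation is $\kappa_2$.

The conditional expectation operator from functions of $X$ to functions of $Y$ is therefore a tensor product. The first factor multiplies the $j$-th Hermite polynomial by $\kappa_1^j$. The second has norm $\kappa_2$ on centered functions. So, on the orthogonal complement of $\{1,U\}$, the operator has norm at most $\bar\kappa=\max(\kappa_1^2,\kappa_2)<\kappa_1$, and its image there is orthogonal to $V$. With $a_k=EF_kU$,
$$(EF_kG_k)^2\le E\{E(F_k\mid Y)^2\}\le\kappa_1^2a_k^2+\bar\kappa^2(1-a_k^2).$$
Thus $a_k^2\to1$, and (6) follows from P2.

Given $\delta>0$, choose $\varepsilon>0$ such that $\rho(F,G)\ge\rho_1-\varepsilon$ implies $|\rho(F,U)|\ge1-\delta$. Take $M>7/\varepsilon$. Divide the line into $M$ intervals of equal standard normal probability, and let $\varphi(X)$ be the index of the one containing $U$.

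By (4), $\nu_n^{\hat\Phi_1,\hat\Psi_1}$ is within $o(1)$ of the law of some triple $(F,\varphi(X),G)$, depending on $n$ and on the sample. By i), $\rho(F,G)\ge\rho_1-6/M-o(1)$, so eventually $|\rho(F,U)|\ge1-\delta$. Using P2 once and P3 three times,
$$\big|\rho(P_n[\langle\hat\Phi_1,X\rangle,U])-\rho(F,U)\big|\le9/M+o(1).$$
Let $M\to\infty$ and $\delta\to0$. The argument for $Y$ is the same.

*Part iii).* Let $\Gamma$ and $\hat\Gamma$ be the population and sample covariance operators of $X$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$, and put $m=n-1$. After an orthogonal change of the sample coordinates, the centered data form an operator $\mathbf X:\mathcal H_1\to\mathbb R^m$ with independent $N(0,\Gamma)$ rows. Its Gram matrix is $K=\sum_j\lambda_jN_jN_j^\top$, with $N_j$ independent standard normal vectors in $\mathbb R^m$. We show that, a.s.:

(a) the empirical distribution function of the standardized scores tends to the standard normal one, uniformly over nonzero $u\in\mathcal E_n$;

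(b) for large $n$, $\langle w,\Gamma w\rangle\le C\langle w,\hat\Gamma w\rangle$ for all $w\in\mathcal E_n$, where $C$ is an absolute constant.

The matrix $K$ has a rotation invariant law and a.s. simple eigenvalues. So the space of centered scores is distributed as the column space of a centered $n\times p_n$ standard Gaussian matrix. For that matrix, (a) follows from the Vapnik–Chervonenkis inequality and the concentration of the sample mean and covariance [18]. The failure probabilities are exponentially small since $p_n=o(n)$, so the Borel–Cantelli lemma applies.

For (b), let $k=\lfloor m/4\rfloor$, and split $K=K_1+K_2$ according to $j\le k$ or $j>k$. Put $T=\sum_{j>k}\lambda_j$ and $\vartheta=\max(m\lambda_{k+1},T)$. By Gordon's inequalities and Gaussian concentration [18], outside an event of exponentially small probability:

- the smallest singular value of $[N_1,\dots,N_k]$ is at least $\sqrt m/4$;
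- all eigenvalues of $K_2^{1/2}$ are within $3(m\lambda_{k+1})^{1/2}$ of $T^{1/2}$.

Hence $\|K_2\|\le16\vartheta$. Also, the $k$-th eigenvalue of $K$ is at least $\max\{m\lambda_k/16,\lambda_{\min}(K_2)\}\ge c\vartheta$. When $p_n\le k$, every $w\in\mathcal E_n$ therefore equals $\mathbf X^*b$ for some $b$ with $\|Kb\|\ge c\vartheta\|b\|$. Then
$$\langle w,\Gamma w\rangle=\sum_j\lambda_j^2(N_j^\top b)^2\le\frac{16}m\|Kb-K_2b\|^2+\lambda_{k+1}b^\top K_2b\le\frac Cm\|Kb\|^2=\frac Cm\|\mathbf Xw\|^2,$$
which is (b).

Rescale $\Phi_1$ so that its variate has population variance one. Rescale $\hat\Phi_1$ so that its variate has sample variance one, choosing the sign that makes the association in ii) positive. By (a) and ii), every weak limit point of the joint empirical law of the two centered variates has standard normal marginals and $\rho=1$. It is therefore carried by the diagonal. The second moments also converge, so the sample variance of $\langle\hat\Phi_1-\Phi_1,X_i\rangle$ tends to zero.

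Since $\Pi_n\Phi_1\to\Phi_1$ in norm, the same holds for $w=\hat\Phi_1-\Pi_n\Phi_1\in\mathcal E_n$. By (b), $\langle w,\Gamma w\rangle\to0$. Hence the population correlation of $\langle\hat\Phi_1,X\rangle$ and $\langle\Phi_1,X\rangle$ tends to one, and so does their association. The argument for $Y$ is the same. ∎

### A.4. Proof of Theorem 5.1

The construction uses the fact that independent high-dimensional Gaussian vectors are nearly orthogonal and have nearly equal lengths, as in Hall et al. [6].

**Lemma A.3.** *Let $z_i$ be i.i.d. centered nonsingular Gaussian vectors in a subspace $\mathcal H_0$ of finite dimension $d\ge5$. Let $R_i$ be i.i.d. copies of $R$, independent of the $z_i$. Fix $\delta>0$. For every sufficiently large $n$ there is $\eta>0$ such that, with probability at least $1-\delta$, the sample $(R_i,z_i)_{i\le n}$ has the following property.*

*Whenever $0<\tau\le\eta$ and $t_1,\dots,t_n\perp\mathcal H_0$ satisfy*
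$$\max_{i,l}\big|\langle t_i,t_l\rangle/\tau-\mathbb I_{\{i=l\}}\big|\le\eta, \tag{7}$$
*the span of the first $d+1$ spherical principal directions of the points $X_i=R_i(z_i+t_i)$ contains a vector $u$ such that, for some real $c_0$,*
$$\frac1n\sum_i\min\Big\{1,\Big|\langle u,X_i\rangle+c_0-\frac{R_i}{\|z_i+t_i\|}\Big|\Big\}<\delta. \tag{8}$$

*Proof. Step 1: the finite-dimensional sample.* Let $\hat\mu_0$ be the spatial median of the $R_iz_i$. Put
$$D_i=\|R_iz_i-\hat\mu_0\|,\qquad\omega_i=\frac{D_i^{-1}}{\sum_lD_l^{-1}},\qquad w_i=\frac{R_i^2}{D_i^2},\qquad b_i=1+w_i .$$
Let $W=\mathrm{diag}(w_i)$, and let $j$ be the index of the largest $w_i$. Let $A$ be the $n\times d$ matrix with rows $s(R_iz_i-\hat\mu_0)$.

The two smallest values of $n\|z_i\|^d$ converge in law to the first two points of a homogeneous Poisson process. So $\min_i\|z_i\|$ has order $n^{-1/d}$, while $\|\hat\mu_0\|=O_P(n^{-1/2})$ by Lemma A.2. Hence $D_i=R_i\|z_i\|\{1+o_P(1)\}$ uniformly in $i$. Also $E\|z_1\|^{-4}<\infty$, since $d\ge5$.

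It follows that, for large $n$, with probability at least $1-\delta/3$, the median $\hat\mu_0$ is unique, all $D_i$ are positive, and
$$w_j\ge cn^{2/d},\quad\max_{i\ne j}w_i\le(1-c)w_j,\quad\sum_ib_i^2\le Cn,\quad c\le\frac{n\omega_i}{\sqrt{w_i}}\le C,\quad A^\top A\ge cnI. \tag{9}$$
Here and below, $c,C>0$ do not depend on $n$ and may change from line to line. We work on this event.

*Step 2: an auxiliary eigenvector.* Let $\Pi$ project on the orthogonal complement of the column space $\mathrm{col}(A)$. Define
$$B=(I-\omega\mathbf 1^\top)W(I-\mathbf 1\omega^\top),\qquad L=I-\Pi(I-\omega\mathbf 1^\top)=(I-\Pi)+\Pi\omega\mathbf 1^\top .$$
Then $\Pi B\Pi=(I-L)W(I-L)^\top$.

By (9), the entries of $I-\Pi$ are bounded by $C/n$. Hence $|L_{il}|\le Cb_i/n$, and $L$ and $LW$ have bounded Frobenius norms. Thus $\|\Pi B\Pi-W\|\le C$. For large $n$, the largest eigenvalue $\gamma$ of $\Pi B\Pi$ is therefore simple, with $|\gamma-w_j|\le C$ and $\gamma-w_i\ge c\gamma$ for $i\ne j$. Its unit eigenvector $a$ satisfies $|a_j|\ge1/2$.

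Put $\alpha=\omega^\top a$, $y=W(a-\alpha\mathbf 1)$ and $\bar y=n^{-1}\sum_i|y_i|$. Since $\Pi a=a$, the eigenvalue equation reads $\gamma a=y-Ly$. In coordinates,
$$(\gamma-w_i)a_i=-w_i\alpha-(Ly)_i .$$
So $|a_i|\le Cb_i(|\alpha|+\bar y)/\gamma$ for $i\ne j$. Substituting this in the definition of $\bar y$ gives
$$\bar y\le C\{\gamma/n+|\alpha|+(|\alpha|+\bar y)/\gamma\}.$$
As $\gamma\to\infty$, we get $\bar y\le C(\gamma/n+|\alpha|)$, and hence $|a_i|\le Cb_i(1/n+|\alpha|/\gamma)$ for $i\ne j$.

Since $\sum_i\omega_ib_i\le C$, it follows that
$$|\alpha|\ge\omega_j|a_j|-\sum_{i\ne j}\omega_i|a_i|\ge c\sqrt\gamma/n-C(1/n+|\alpha|/\gamma).$$
Therefore $|\alpha|\ge c\sqrt\gamma/n$, and
$$|a_i/\alpha|\le Cb_i/\sqrt\gamma\qquad(i\ne j). \tag{10}$$

Let $x=-Ba/\alpha$. Since $\Pi Ba=\gamma a$, the vector $x$ belongs to $\mathcal V=\mathrm{col}(A)+\mathrm{span}(a)$. Moreover, $Ba=y-\omega\mathbf 1^\top y$, and $D_i\omega_i$ does not depend on $i$. So, for some real $c_1$,
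$$D_ix_i+c_1=\frac{R_i^2}{D_i}\Big(1-\frac{a_i}\alpha\Big).$$
Combine this with (9), (10) and the uniform estimate of $D_i$ in Step 1. For large $n$, with probability at least $1-2\delta/3$, (9) holds and
$$\frac1n\sum_i\min\big\{1,\big|D_ix_i+c_1-R_i/\|z_i\|\big|\big\}<\delta/2 . \tag{11}$$

*Step 3: adding the vectors $t_i$.* Fix $n$ and such a sample. Let $\tau\to0$, and let the left side of (7) tend to zero.

The spatial median $\hat\mu$ of the $X_i$ lies in their convex hull, and converges to $\hat\mu_0$ by uniqueness. In particular, it is eventually not a data point. Its first order condition then gives $\hat\mu=\sum_i\omega_i'X_i$, with weights $\omega_i'\propto1/\|X_i-\hat\mu\|$ converging to $\omega_i$.

Split the vectors $s(X_i-\hat\mu)$ along $\mathcal H_0$ and its orthogonal complement. Their Gram matrix is $K=A_\tau A_\tau^\top+\tau B_\tau$, where $A_\tau\to A$. With $D=\mathrm{diag}(D_i)$,
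$$B_\tau\to D^{-1}(I-\mathbf 1\omega^\top)\,\mathrm{diag}(R_i^2)\,(I-\omega\mathbf 1^\top)D^{-1}=B .$$
The last equality holds because $D^{-1}\mathbf 1\omega^\top=\omega\mathbf 1^\top D^{-1}$.

With $H=I+B_\tau$, the Woodbury identity gives
$$(I+K/\tau)^{-1}=H^{-1}-H^{-1}A_\tau(\tau I+A_\tau^\top H^{-1}A_\tau)^{-1}A_\tau^\top H^{-1}.$$
This matrix converges. Its limit vanishes on $\mathrm{col}(A)$ and equals the inverse of $I+\Pi B\Pi$ on the orthogonal complement. Since $\gamma$ is simple, the span of the first $d+1$ eigenvectors of $K$ converges to $\mathcal V$. Choose $x'\to x$ in this span.

By the singular value decomposition, $x_i'=\langle u,s(X_i-\hat\mu)\rangle$ for some $u$ in the span of the first $d+1$ spherical principal directions. Then
$$\langle u,X_i\rangle-\langle u,\hat\mu\rangle=\|X_i-\hat\mu\|\,x_i'\to D_ix_i .$$
Since also $\|z_i+t_i\|\to\|z_i\|$, inequality (11) implies (8) eventually.

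Thus every sample considered has the stated property for some $\eta>0$ depending on the sample. A sufficiently small deterministic $\eta$ loses at most $\delta/3$ of the probability. ∎

*Proof of Theorem 5.1.* We construct $(\lambda_j)$ in blocks. Block $k\ge0$ consists of $M_k$ eigenvalues equal to $\tau_k/M_k$. Start with any $M_0\ge5$, $\tau_0=1$, $n_0=1$ and $\epsilon_1=1/M_0$. We shall ensure that $\tau_k\le\epsilon_k/2$ and $\epsilon_{k+1}\le\epsilon_k/2$, so that $\sum_{l\ge k}\tau_l\le\epsilon_k$ for $k\ge1$.

Suppose that blocks $0,\dots,k-1$ and $\epsilon_k$ are fixed. Let $d=M_0+\dots+M_{k-1}$. Write $Z_i=z_i+t_i$, where $z_i$ contains the first $d$ coordinates. Make the following choices in order.

1. Choose $n_k>n_{k-1}$ such that $\min(p_{n_k},q_{n_k})\ge d+1$ and Lemma A.3 applies with $\delta=2^{-k}$. Let $\eta_k$ be the number it provides.
2. Put $\tau_k=\min(\eta_k,\epsilon_k/2)$.
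3. Consider the Gram matrix of the block $k$ components of $Z_1,\dots,Z_{n_k}$, divided by $\tau_k$. Choose $M_k$ so large that it is entrywise within $\eta_k/2$ of the identity with probability at least $1-2^{-k}$.
4. Choose $\epsilon_{k+1}\le\epsilon_k/2$ so small that all later blocks together change those entries by at most $\eta_k/2$ with probability at least $1-2^{-k}$. By Markov's inequality, $\epsilon_{k+1}\le2^{-k-1}\tau_k\eta_k/n_k$ suffices.

Then (8) holds at $n=n_k$, with $\delta=2^{-k}$ and some $u\in\mathcal E_{n_k}$, except with probability at most $3\cdot2^{-k}$. The same is true for $Y$. These choices involve only the marginal laws, so they do not depend on $\kappa$.

By the Borel–Cantelli lemma and the law of large numbers, the joint empirical law of the shifted scores converges weakly along $(n_k)$, a.s., to the law of $(R/\|Z\|,R/\|Z'\|)$. This law has continuous marginals. By P2,
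$$\liminf_{n=n_k\to\infty}\hat\rho_1\ \ge\ \rho^*(\kappa):=\rho\big(R/\|Z\|,\ R/\|Z'\|\big)\quad\text{a.s.}$$

i) Let $\chi(a,b)=E\,\mathrm{sgn}(a/\|Z_1\|-b/\|Z_2\|)$. Since $\|Z\|$ has support $[0,\infty)$, $\chi$ is strictly increasing in $a$, and $\chi(a,a)=0$. At $\kappa=0$ the processes $Z$ and $Z'$ are independent. So $\rho^*(0)$ equals
$$E\,\chi(R_1,R_2)^2\quad\text{for }\rho_K,\qquad 3E\big[E\{\chi(R_1,R_2)\mid R_1\}^2\big]\quad\text{for }\rho_{SP}.$$
Both are positive when $R$ is not constant. By P2, $\rho^*(\kappa)\to\rho^*(0)$ as $\kappa\to0$, whereas $\rho_1\le3\kappa$. Any sufficiently small $\kappa>0$ therefore works.

ii) The variable $\|Z\|^2$ is a chi-square with $M_0$ degrees of freedom divided by $M_0$, plus a nonnegative term with mean at most $1/M_0$. The same holds for $\|Z'\|^2$. So, as $M_0\to\infty$, the pair $(R/\|Z\|,R/\|Z'\|)$ converges in probability to $(R,R)$, uniformly in $\kappa$ and in the later blocks. Since $R$ has a continuous law, $\rho(R,R)=1$. By P2, $\rho^*(\kappa)\ge1-\varepsilon$ for all $\kappa$ once $M_0$ is large. ∎
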